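# Polynomial-Time Gradient Estimation for Implicit Distributions with a Lipschitz Generator and Enough Output Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient estimators for implicit distributions usually see only samples, although whoever trains such a distribution can also evaluate its generator. We show that this access changes the complexity of the problem. Let $q$ be the law of $G(\epsilon)+\sigma z$ in $\mathbb R^d$, where $\epsilon\in\mathbb R^k$ and $z$ are independent standard Gaussians and $G$ is an arbitrary $L$-Lipschitz map. Suppose that $\sigma\ge CL\sqrt{\log(d/\delta)}$. Given a point $x$ drawn from $q$, we compute $\nabla\log q(x)$, compute $q(x)$, and sample the posterior of $\epsilon$, using $\mathrm{poly}(d,k,1/\delta)$ evaluations of $G$. Each task is solved to accuracy $\delta$, in mean or in probability over $x$. No convexity, invertibility or further smoothness is assumed. The noise condition is optimal up to its logarithmic factor: if $\sigma/L\to0$ as $d$ grows, the gradient requires superpolynomially many evaluations. Access to the generator is also necessary: when $\sigma/L$ is of order $\sqrt{\log d}$, every estimator that uses only samples needs $d^{\Omega(\log d/\log\log d)}$ of them in the worst case. The main tool is a dimension-free inequality of Poincaré type for the posterior of $\epsilon$, proved by a spectral expansion in the output noise.

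## 1. Introduction

An implicit distribution is specified by a generator that turns noise into samples. Training it by variational inference requires the gradient of its entropy, and hence the gradient $g=\nabla\log q$ of a density that is not available in closed form. Li & Turner (2018) estimate $g$ from samples by inverting Stein's identity. Shi, Sun & Zhu (2018) introduce the Spectral Stein Gradient Estimator (SSGE), which expands $g$ in kernel eigenfunctions and can be evaluated away from the samples. They suggest that adapting to the geometry of $q$ may reduce the curse of dimensionality.

Existing guarantees do not show that the curse can be avoided for general generators. The bounds for SSGE and its successors require $g$ to lie in a reproducing kernel Hilbert space (Shi et al., 2018; Zhou et al., 2020). For subgaussian distributions with Lipschitz $g$, the minimax squared error from $M$ samples is about $M^{-2/(d+4)}$ (Wibisono et al., 2024). A second approach uses the generator and runs a Markov chain on the posterior of its noise (Titsias & Ruiz, 2019). That posterior can be rough and multimodal, so standard mixing results do not apply to it.

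In this paper we study arbitrary $L$-Lipschitz generators with additive Gaussian output noise of scale $\sigma$. We determine, up to a factor $\sqrt{\log d}$, the noise level at which $g$ becomes computable in polynomial time. For a fixed total error $\sigma^2\,\mathbb E|\hat g-g|^2$, the worst-case costs are as follows.

| Access | Noise level | Cost | Result |
|---|---|---|---|
| Generator | $\sigma\ge CL\sqrt{\log d}$ | $\mathrm{poly}(d,k)$ | Theorem 3 |
| Generator | $\sigma=o(L)$ | $d^{\omega(1)}$ | Theorem 4 |
| Samples only | $\sigma=CL\sqrt{\log d}$ | $d^{\Omega(\log d/\log\log d)}$ | Theorem 5 |

In the first regime, our algorithm also evaluates the density and samples the posterior at typical points. The mutual information between $\epsilon$ and $x$ can be of order $d/\log d$ there, so importance sampling from the prior can need $\exp(\Omega(d/\log d))$ draws (Chatterjee & Diaconis, 2018). If the noise that produced $x$ is known, as it is during training, a sufficiently large constant ratio $\sigma/L$ gives any fixed accuracy per coordinate (Theorem 2).

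## 2. Background

We write $|\cdot|$ for the Euclidean norm, $\|V\|=(\mathbb E|V|^2)^{1/2}$, and $\gamma_k$ for the standard Gaussian law on $\mathbb R^k$ and its density. The letters $c,C$ denote positive absolute constants.

### 2.1. Implicit Distributions with Output Noise

Let $q$ be the density of

$$x=G(\epsilon)+\sigma z,\qquad \epsilon\sim\gamma_k,\quad z\sim\gamma_d\ \text{ independent}.\tag{1}$$

Noise injected into hidden layers is counted as part of $\epsilon$. Model (1) describes semi-implicit variational families with a fixed isotropic variance (Yin & Zhou, 2018), Gaussian decoders, and the noised generators used in diffusion distillation (Yin et al., 2024). Differentiating the density gives

$$g(x)=\frac{\mathbb E[G(\epsilon)\mid x]-x}{\sigma^2}=-\frac{\mathbb E[z\mid x]}{\sigma}.\tag{2}$$

We use the scale-free loss $\sigma^2\,\mathbb E|\hat g-g(x)|^2$ with $x\sim q$. The estimator $\hat g=0$ has loss at most $d$.

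### 2.2. Hermite Expansions

The normalized Hermite polynomials $H_\alpha$, $\alpha\in\mathbb N^d$, form an orthonormal basis of $L^2(\gamma_d)$. We write $|\alpha|=\sum_i\alpha_i$. They satisfy

$$-\partial_i(H_\alpha\gamma_d)=\sqrt{\alpha_i+1}\,H_{\alpha+e_i}\gamma_d.\tag{3}$$

We also use the Gaussian Poincaré inequality $\operatorname{Var}f(\epsilon)\le\mathbb E|\nabla f(\epsilon)|^2$.

## 3. Method

We first describe an estimator at the sample points and then extend it to points whose noise is unknown. In Sections 3.1 and 3.2 we translate and rescale so that $G(0)=0$ and $L=1$. Define

$$\ell_{t,y}(\epsilon)=\langle y,G(\epsilon)\rangle-\tfrac t2|G(\epsilon)|^2,\qquad \Lambda_t(y)=\int e^{\ell_{t,y}}d\gamma_k,\qquad \pi_{t,y}=\frac{e^{\ell_{t,y}}\gamma_k}{\Lambda_t(y)}.$$

With $T=1/\sigma^2$, the posterior of $\epsilon$ given $x$ is $\pi_{T,Tx}$, and

$$q(x)=\mathcal N(x;0,\sigma^2I)\,\Lambda_T(Tx).\tag{4}$$

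### 3.1. Estimation at the Sample Points

We use the proximal Gibbs sampler (Lee et al., 2021) with step size $s\in(0,1]$. One step for the target $\pi_{t,y}$ moves from $\epsilon$ to $\epsilon'$ as follows.

1. Draw $u\sim\mathcal N(\epsilon,sI)$.
2. Draw $\epsilon'$ from the density proportional to $\pi_{t,y}(\epsilon')e^{-|\epsilon'-u|^2/(2s)}$.

Lemma 4 implements the second draw exactly by rejection sampling, using only values of $G$.

Given a pair $(\epsilon,x)$ from (1), run $N$ steps for $\pi_{T,Tx}$ starting at $\epsilon$. If the resulting states are $\epsilon^1,\dots,\epsilon^N$, return

$$\hat g_{\rm in}=\frac1{\sigma^2}\Big(\frac1N\sum_{j=1}^NG(\epsilon^j)-x\Big).\tag{5}$$

As observed by Titsias & Ruiz (2019), such a chain starts in equilibrium. The difficulty is to show that its average forgets the starting point.

### 3.2. Out-of-Sample Extension

When only $x$ is given, we start from the prior and reveal $x$ gradually. The parameters are a radius $R$, the step size $s$, and integers $n,N$. Put $h=T/n$ and $t_i=ih$.

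**Algorithm 1.**

1. Replace $G$ by its projection onto the ball of radius $R$ about the origin.
2. Draw a Brownian bridge $y_0=0,y_1,\dots,y_n=Tx$ at the times $t_i$. If some $|y_i|>2R$, abort and return $\hat\epsilon=0$, $\hat q=0$.
3. Draw $\epsilon_0\sim\gamma_k$. For $i=0,\dots,n-1$:
   - Run $N$ steps for $\pi_{t_i,y_i}$ from $\epsilon_i$, obtaining $\epsilon_i^1,\dots,\epsilon_i^N$.
   - Set $w_{ij}=\exp\ell_{h,\,y_{i+1}-y_i}(\epsilon_i^j)$ and $\bar w_i=N^{-1}\sum_jw_{ij}$.
   - Set $\epsilon_{i+1}=\epsilon_i^j$ with probability proportional to $w_{ij}$.
4. Return $\hat\epsilon=\epsilon_n$ and $\hat q=\mathcal N(x;0,\sigma^2I)\prod_i\bar w_i$.

Let $\Pi_\rho$ be the projection onto the ball of radius $\rho$. From $B$ independent runs on the same $x$, and with the original $G$, we estimate the gradient by

$$\hat g_{\rm out}(x)=-\frac1{\sigma B}\sum_{b=1}^B\Pi_\rho\Big(\frac{x-G(\hat\epsilon_b)}{\sigma}\Big).\tag{6}$$

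**Computational Cost.** We count evaluations of $G$, real arithmetic operations and elementary functions, and draws of uniform and Gaussian variables. With the parameters of Appendix C, each Gibbs step uses $O(1)$ evaluations in expectation. Thus (6) uses $O(BnN)$ evaluations and $O(BnN(d+k))$ further operations.

### 3.3. Theoretical Results

We return to general $L$. The only assumption on the generator is the following.

**Assumption 1.** $|G(\epsilon)-G(\epsilon')|\le L|\epsilon-\epsilon'|$ for all $\epsilon,\epsilon'$, and $L,\sigma$ are known.

Throughout, set

$$\eta=3\cdot2^{-\sigma^2/(16L^2)}.$$

**Theorem 1** (Posterior Poincaré-Type Inequality, proof in Appendix A). *Under Assumption 1, let $F(\epsilon,x)$ be bounded and measurable, and continuously differentiable in $\epsilon$ with bounded gradient. If $\mathbb E[F\mid x]=0$, then*

$$\big\|\mathbb E[F\mid\epsilon]\big\|\le3\|\nabla_\epsilon F\|+\eta\|F\|.\tag{7}$$

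*Norms are taken under (1), and $\nabla_\epsilon$ is taken with $x$ fixed.*

A centered function with a small gradient is a slow mode of the posterior. Inequality (7) allows such modes to exist, but shows that they are almost orthogonal to every function of $\epsilon$ alone. The coordinates of $G$ are such functions, and by (2) they determine the gradient.

**Theorem 2** (Error Bound at the Sample Points, proof in Appendix B). *Under Assumption 1, for every $\sigma>0$, $s\in(0,1]$ and $N\ge1$,*

$$\frac{\sigma^2}{d}\,\mathbb E|\hat g_{\rm in}-g(x)|^2\le\frac{L^2}{\sigma^2}\Big(\frac{37(1+\log N)}{sN}+2\eta^2\Big).\tag{8}$$

*If $\sigma\ge L$ and $s=1/(16kd)$, the estimator uses $O(N)$ evaluations of $G$ in expectation.*

The first term decreases with computation. The second is independent of both dimensions and exponentially small in $\sigma^2/L^2$.

**Theorem 3** (Polynomial-Time Inference, proof in Appendix C). *Under Assumption 1, let $0<\delta\le1/2$ and $\sigma\ge CL\sqrt{\log(d/\delta)}$. The parameters can be chosen so that Algorithm 1 and (6) have expected cost $\mathrm{poly}(d,k,1/\delta)$ on every input, and the following hold for $x\sim q$.*

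1. *Posterior:* $\ \mathbb E_x\,\mathrm{TV}\big(\mathrm{Law}(\hat\epsilon\mid x),\mathrm{Law}(\epsilon\mid x)\big)\le\delta$.
2. *Density:* $\ \mathbb P\big(|\hat q/q(x)-1|>\delta\big)\le\delta$.
3. *Gradient:* $\ \sigma^2\,\mathbb E|\hat g_{\rm out}(x)-g(x)|^2\le\delta$.

Theorem 2 controls only averages of $G$, yet this is enough to sample the whole posterior. Over a short time step, the law of the next observation depends to leading order only on the posterior mean of $G$. A chain with the correct mean therefore predicts the increments $y_{i+1}-y_i$ almost as well as the posterior does. The proof turns this into a bound on the divergence between Algorithm 1 and an exact process.

### 3.4. Gradient Estimation for Entropy

Suppose that $G$ depends on parameters $\phi$, and let $v(\epsilon)$ be its derivative in a parameter direction, with $\|v\|<\infty$. When differentiation under the integral is permitted, the derivative of the entropy in that direction is $-\mathbb E\langle g(x),v(\epsilon)\rangle$ (Shi et al., 2018).

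Under the conditions of Theorem 3, Cauchy–Schwarz shows that $-\langle\hat g_{\rm out}(x),v(\epsilon)\rangle$ estimates this expectation with bias at most $\sqrt\delta\,\|v\|/\sigma$. Its second moment is at most $\rho^2\|v\|^2/\sigma^2$, where $\rho^2=12d^2/\delta$. Averaging $\lceil\rho^2/\delta\rceil$ independent copies gives mean squared error at most $2\delta\|v\|^2/\sigma^2$ at polynomial cost.

## 4. Related Work

**Estimation from Samples.** Besides the works in Section 1, Yakovlev et al. (2026) analyze score matching for noisy generator models, with rates governed by the latent dimension. Bizeul & Klartag (2025) and Bizeul (2027) study low-degree approximation and regression of Lipschitz functions under log-concave laws. Their procedures cost a power of $d$ that grows with the degree. Our proof uses polynomials of logarithmic degree, but the algorithm never computes them. Theorem 5 rests on the familiar difficulty of learning a random high-degree polynomial.

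**Posterior Sampling.** Guarantees for the proximal sampler assume a functional inequality for the target (Chen et al., 2022), and our rejection step follows Liang & Chen (2022). Nickl & Wang (2024) treat nonlinear inverse problems under local curvature conditions. Huang et al. (2025) combine weak Poincaré inequalities with annealing for spherical spin glasses. Gupta et al. (2024) prove cryptographic hardness for general generative priors. We know of no earlier polynomial-time guarantee for every Lipschitz generator when $\sigma/L$ is polylogarithmic.

**Annealing.** Algorithm 1 is a single-chain form of waste-free sequential Monte Carlo (Dau & Chopin, 2022). Its path of targets is a stochastic localization (Eldan, 2013) in the features $G(\epsilon)$. Xun et al. (2025) also anneal by adding noise to the observation, for linear measurements and log-concave priors. Comparing an annealing run with an exact process on simulated data goes back at least to Grosse et al. (2015). Our contribution is inequality (7) and the guarantees derived from it.

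## 5. Lower Bounds

The first bound shows that a noise condition is necessary for the out-of-sample problem, even with unlimited computation.

**Theorem 4** (Low Noise, proof in Appendix D). *Let $d\ge C$, let $p$ be an integer with $48\le p\le\sqrt d$, and suppose that $L/\sigma\ge C\sqrt{p\log p}$. Consider any randomized algorithm that receives $x\sim q$ and adaptively evaluates $G$ at most $d^{p/12}$ times. There is an $L$-Lipschitz generator with $k\le d$ for which*

$$\mathbb P\big(\sigma^2|\hat g-g(x)|^2\ge d/16\big)\ge3/4.$$

If $\sigma/L\to0$, we can let $p\to\infty$. No polynomial number of evaluations then improves on the trivial loss $d$ by more than a constant factor.

The second bound applies to SSGE with any kernel, to score matching with any model, and to every other method that sees only samples.

**Theorem 5** (Samples Only, proof in Appendix D). *Let $d\ge C$, let $p$ be even with $10\le p\le\sqrt d$, and let $1\le\sigma/L\le d^{1/100}$. Suppose that an estimator built from $M$ independent samples of $q$ satisfies*

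$$\sigma^2\,\mathbb E|\hat g(x)-g(x)|^2\le d\,(C\sigma/L)^{-4p}$$

*at an independent $x\sim q$, for every $L$-Lipschitz $G:\mathbb R^d\to\mathbb R^d$. Then $M\ge d^{\,p/10-1}$.*

When $\sigma/L$ is of order $\sqrt{\log d}$ and the loss is at most $1$, we may take $p$ of order $\log d/\log\log d$. This separates all such estimators from Theorem 3.

## 6. Discussion

**Connection to the Spectral Approach.** SSGE expands the gradient in a basis that has to be learned from $q$. The proof of Theorem 1 uses the Hermite basis of the output noise, which is the same for every generator. In this basis, $\nabla_\epsilon$ couples degree $j$ only to itself and to degree $j+1$. The latter coupling has strength at most $(L/\sigma)\sqrt{j+1}$, regardless of the dimension. It is weak up to degree of order $\sigma^2/L^2$, which explains the exponent in $\eta$.

**Limitations.** The guarantees average over $x\sim q$ and do not cover adversarial inputs. The polynomial in Theorem 3 has a large degree, and we make no claim about practical speed. The tractable regime has substantial output noise. By Theorem 4, out-of-sample guarantees at much lower noise must use more than the Lipschitz constant. We do not know whether Theorem 3 holds when $\sigma/L$ is a large constant.

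## 7. Conclusion

For every Lipschitz generator with Gaussian output noise $\sigma\ge CL\sqrt{\log(d/\delta)}$, the gradient, the density and the posterior can be approximated in polynomial time at typical points. The noise condition is necessary up to its logarithmic factor, and samples alone do not suffice at that noise level. Removing the logarithm is the main remaining question.

## References

Bizeul, P. Gaussian-rate polynomial approximation for strongly log-concave measures. arXiv:2612.44755, 2027.

Bizeul, P. and Klartag, B. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.

Chatterjee, S. and Diaconis, P. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.

Chen, Y., Chewi, S., Salim, A., and Wibisono, A. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.

Combes, J.-M. and Thomas, L. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 1973.

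Dau, H.-D. and Chopin, N. Waste-free sequential Monte Carlo. *J. R. Stat. Soc. B*, 2022.

Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

Grosse, R., Ghahramani, Z., and Adams, R. Sandwiching the marginal likelihood using bidirectional Monte Carlo. arXiv:1511.02543, 2015.

Gupta, S., Jalal, A., Parulekar, A., Price, E., and Xun, Z. Diffusion posterior sampling is computationally intractable. *ICML*, 2024.

Huang, B., Mohanty, S., Rajaraman, A., and Wu, D. X. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. *STOC*, 2025.

Kothari, P. and Steinhardt, J. Better agnostic clustering via relaxed tensor norms. arXiv:1711.07465, 2017.

Lee, Y. T., Shen, R., and Tian, K. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.

Li, Y. and Turner, R. E. Gradient estimators for implicit models. *ICLR*, 2018.

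Liang, J. and Chen, Y. A proximal algorithm for sampling from non-smooth potentials. *Winter Simulation Conference*, 2022.

Nickl, R. and Wang, S. On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. *J. Eur. Math. Soc.*, 2024.

Shi, J., Sun, S., and Zhu, J. A spectral approach to gradient estimation for implicit distributions. *ICML*, 2018.

Titsias, M. and Ruiz, F. Unbiased implicit variational inference. *AISTATS*, 2019.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Wibisono, A., Wu, Y., and Yang, K. Y. Optimal score estimation via empirical Bayes smoothing. *COLT*, 2024.

Xun, Z., Gupta, S., and Price, E. Posterior sampling by combining diffusion models with annealed Langevin dynamics. *NeurIPS*, 2025.

Yakovlev, K., Markovich, A., and Puchkin, N. Implicit score matching meets denoising score matching: improved rates of convergence and log-density Hessian estimation. arXiv:2512.24378, 2026.

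Yin, M. and Zhou, M. Semi-implicit variational inference. *ICML*, 2018.

Yin, T., et al. One-step diffusion with distribution matching distillation. *CVPR*, 2024.

Zhou, Y., Shi, J., and Zhu, J. Nonparametric score estimators. *ICML*, 2020.

---

# Appendix

## A. Proof of Theorem 1

Rescale so that the observation is $y=\lambda G(\epsilon)+z$, where $G$ is $1$-Lipschitz and $\lambda=L/\sigma$. For a scalar or vector function $F(\epsilon,y)$, define

$$F_\alpha(\epsilon)=\mathbb E_z\big[F(\epsilon,\lambda G(\epsilon)+z)H_\alpha(z)\big],\qquad F_j=(F_\alpha)_{|\alpha|=j}.$$

Write $\bar F_j=\mathbb E F_j(\epsilon)$ and $\tilde F_j=F_j-\bar F_j$. Then $\|F\|^2=\sum_j\|F_j\|^2$ and $F_0=\mathbb E[F\mid\epsilon]$.

**Lemma 1.** *Suppose that $F$ has the regularity required in Theorem 1, or is a polynomial in $y$ alone. Then for every $j\ge0$,*

$$\|\tilde F_j\|\le\|(\nabla_\epsilon F)_j\|+\lambda\sqrt{j+1}\,\|F_{j+1}\|.$$

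*Proof.* We have $F_\alpha(\epsilon)=\Psi_\alpha(\epsilon,\lambda G(\epsilon))$, where

$$\Psi_\alpha(\epsilon,a)=\int F(\epsilon,y)\,(H_\alpha\gamma_d)(y-a)\,dy$$

is continuously differentiable. Thus $F_\alpha$ is locally Lipschitz. By (3), for almost every $\epsilon$,

$$\nabla F_\alpha=(\nabla_\epsilon F)_\alpha+\lambda\sum_{i=1}^d\sqrt{\alpha_i+1}\,F_{\alpha+e_i}\nabla G_i.$$

The Jacobian of $G$ has operator norm at most $1$. Hence the squared norm of the last term, summed over $|\alpha|=j$, is at most

$$\lambda^2\sum_{|\alpha|=j}\sum_i(\alpha_i+1)F_{\alpha+e_i}^2=\lambda^2(j+1)\sum_{|\beta|=j+1}F_\beta^2.$$

Apply the Gaussian Poincaré inequality to each $F_\alpha$, sum over $|\alpha|=j$, and use the triangle inequality. ∎

Let $J=\lfloor1/(16\lambda^2)\rfloor$, so that $\lambda\sqrt{j+1}\le1/4$ for $j<J$. The next lemma iterates the Poincaré inequality on centered polynomials, a device also used by Kothari & Steinhardt (2017).

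**Lemma 2.** *If $F$ is square integrable and $\mathbb E[F\mid y]=0$, then for $0\le j\le J$,*

$$|\bar F_j|\le\sum_{i<j}4^{i-j}\|\tilde F_i\|.$$

*Proof.* Let $f=\sum_{|\alpha|=j}\bar F_\alpha H_\alpha$. On polynomials of degree at most $j$, the map

$$P\longmapsto\mathbb E_\epsilon P(\lambda G(\epsilon)+\cdot\,)$$

is the identity plus a map that strictly lowers the degree. It is therefore invertible. Choose $P$ whose image is $f$, and view $P$ as a function of $y$.

Translation preserves the top-degree part of a polynomial. Hence $P_j=\bar F_j$ is constant in $\epsilon$, and $P_i=0$ for $i>j$. By the choice of $P$, we also have $\bar P_i=0$ for $i<j$. Since $\nabla_\epsilon P=0$, Lemma 1 gives $\|P_i\|\le\|P_{i+1}\|/4$ for $i<j$. Thus $\|P_i\|\le4^{i-j}|\bar F_j|$.

Finally,

$$0=\mathbb E[F\,P(y)]=|\bar F_j|^2+\sum_{i<j}\mathbb E\langle\tilde F_i,P_i\rangle.$$

Cauchy–Schwarz proves the claim. ∎

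*Proof of Theorem 1.* If $J=0$, then $\eta>1$ and the claim is immediate. Otherwise we sum with exponential weights, in the manner of Combes & Thomas (1973). Put

$$S=\sum_{j=0}^{J-1}2^{-j}\|\tilde F_j\|.$$

Lemma 1 and $\|F_j\|\le\|\tilde F_j\|+|\bar F_j|$ give

$$S\le\sum_{j<J}2^{-j}\|(\nabla_\epsilon F)_j\|+\frac12\sum_{j=1}^J2^{-j}\|\tilde F_j\|+\frac12\sum_{j=1}^J2^{-j}|\bar F_j|.$$

The first term is at most $\frac2{\sqrt3}\|\nabla_\epsilon F\|$ by Cauchy–Schwarz. The second is at most $S/2+2^{-J-1}\|F\|$. By Lemma 2, the third is at most $\frac S2\sum_{l\ge1}8^{-l}=S/14$. Therefore

$$S\le\frac73\Big(\frac2{\sqrt3}\|\nabla_\epsilon F\|+2^{-J-1}\|F\|\Big)\le3\|\nabla_\epsilon F\|+\eta\|F\|.$$

Since $\mathbb EF=0$, we have $\|\mathbb E[F\mid\epsilon]\|=\|\tilde F_0\|\le S$. ∎

For $\lambda=0$, Lemma 1 gives the same inequality with $\eta=0$.

## B. Error Bound at the Sample Points

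**Lemma 3.** *Let $(\epsilon^0,x)$ follow (1), and let $\epsilon^1,\epsilon^2,\dots$ be the Gibbs chain for the posterior given $x$. For $f\in L^2(\gamma_k)$, put $\tilde f(\epsilon,x)=f(\epsilon)-\mathbb E[f\mid x]$. Then for $m\ge1$,*

$$c_m:=\mathbb E\big[\tilde f(\epsilon^0,x)\tilde f(\epsilon^m,x)\big]\le\operatorname{Var}(f)\Big(\frac3{\sqrt{sm}}+\eta\Big)^2.$$

*Proof.* Both sides are continuous in $f\in L^2(\gamma_k)$, so assume that $f$ is bounded. Let $u=\epsilon+\sqrt s\,\xi$ with independent $\xi\sim\gamma_k$. Let $A$ be conditional expectation given $(u,x)$, acting on functions of $(\epsilon,x)$. Its adjoint is

$$(A^*\psi)(\epsilon,x)=\mathbb E_\xi\,\psi(\epsilon+\sqrt s\,\xi,x).$$

The transition operator $K=A^*A$ is self-adjoint with spectrum in $[0,1]$, and $c_m=\langle\tilde f,K^m\tilde f\rangle$.

Set $\psi=AK^{m-1}\tilde f$ and $F=A^*\psi=K^m\tilde f$. The function $F$ is a Gaussian convolution of a bounded function, and $\mathbb E[F\mid x]=0$. Thus Theorem 1 applies.

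We have $\nabla_\epsilon F=s^{-1/2}\,\mathbb E_\xi[\psi\,\xi]$. Bessel's inequality gives $s|\nabla_\epsilon F|^2\le\operatorname{Var}(\psi\mid\epsilon,x)$, so

$$s\|\nabla_\epsilon F\|^2\le\|\psi\|^2-\|F\|^2=c_{2m-1}-c_{2m}\le c_m/m.$$

The last step uses the spectral theorem and $a^{m-1}(1-a)\le1/m$ on $[0,1]$. Also $\|F\|^2=c_{2m}\le c_m$. Since $\mathbb E[F\mid x]=0$,

$$c_m=\mathbb E\big[(f-\mathbb Ef)\,\mathbb E[F\mid\epsilon]\big]\le\sqrt{\operatorname{Var}f}\,\Big(\frac3{\sqrt{sm}}+\eta\Big)\sqrt{c_m}.$$

This proves the claim. ∎

**Lemma 4.** *Let $G$ be $1$-Lipschitz, $t\le1$ and $ks\le1$. Put $\mu=u/(1+s)$ and $r=y-tG(\mu)$. The second half of a Gibbs step for $\pi_{t,y}$ can be sampled exactly with at most $1+\exp(2+2ks|r|^2)$ evaluations in expectation.*

*Proof.* Let $v=s/(1+s)$ and $\ell=\ell_{t,y}$. The target is proportional to $\exp(\ell(\epsilon)-|\epsilon-\mu|^2/(2v))$. With $D=G(\epsilon)-G(\mu)$,

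$$\ell(\epsilon)-\ell(\mu)=\langle r,D\rangle-\tfrac t2|D|^2\le kv|r|^2+\frac{|\epsilon-\mu|^2}{4kv}.$$

Propose from $\mathcal N(\mu,v'I)$, where $1/v'=1/v-1/(2kv)$. Accept with probability

$$\exp\Big(\ell(\epsilon)-\ell(\mu)-kv|r|^2-\frac{|\epsilon-\mu|^2}{4kv}\Big)\le1.$$

An accepted proposal has the target law. Under the proposal, $\mathbb E|\epsilon-\mu|^2\le2kv$. By Jensen's inequality, the acceptance rate is at least

$$\exp\big(-|r|\sqrt{2kv}-tkv-kv|r|^2-\tfrac12\big)\ge\exp(-2-2kv|r|^2).$$

One further evaluation gives $G(\mu)$. ∎

*Proof of Theorem 2.* Each coordinate of $G$ has variance at most $L^2$. For such a coordinate, $c_0\le L^2$, and Lemma 3 gives $c_m\le L^2(18/(sm)+2\eta^2)$ for $m\ge1$. By stationarity, the mean squared error of its average is $N^{-2}\sum_{i,j}c_{|i-j|}$. Summing over coordinates yields

$$\mathbb E\Big|\frac1N\sum_{j=1}^NG(\epsilon^j)-\mathbb E[G\mid x]\Big|^2\le dL^2\Big(\frac{37(1+\log N)}{sN}+2\eta^2\Big).\tag{9}$$

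Together with (2), this is (8).

For the cost, normalize $L=1$, so that $T\le1$. At stationarity,

$$r=\sqrt T\,z+T\big(G(\epsilon)-G(\mu)\big),$$

where $z\sim\gamma_d$ and $\epsilon-\mu\sim\mathcal N(0,vI)$ are independent. Hence $|r|^2\le2|z|^2+2s|\xi'|^2$ for an independent $\xi'\sim\gamma_k$. For $s=1/(16kd)$,

$$\mathbb Ee^{2ks|r|^2}\le(1-8ks)^{-d/2}(1-8ks^2)^{-k/2}\le2.$$

Lemma 4 finishes the proof. ∎

## C. Proof of Theorem 3

Normalize $G(0)=0$ and $L=1$. Choose

$$\tau=\frac{\delta^2}{2^{10}d^2},\qquad R^2=\frac{d+k}\tau,\qquad s=\frac1{9kR^2},\qquad n=\Big\lceil\frac{128R^4}{\tau^2}\Big\rceil,$$

together with $B=\lceil1/\tau\rceil$ and $\rho^2=12d^2/\delta$. Let $N$ be the smallest positive integer with $74d(1+\log N)/(sN)\le\tau^2$. For a sufficiently large constant in the noise condition, $T\le1$ and $4d\eta^2\le\tau^2$.

The integers $B,n,N$ are polynomial in $d,k,1/\delta$. If the algorithm does not abort, then $|r|\le3R$ in Lemma 4. Each step therefore uses at most $1+e^4$ evaluations in expectation. This proves the cost bound.

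**Lemma 5.** *Let $\mu,\nu$ be probability measures on the ball of radius $b\le1$ in $\mathbb R^d$, and suppose that $\nu$ has mean zero. Then*

$$\mathrm{KL}(\mu*\gamma_d\,\|\,\nu*\gamma_d)\le2\Big|\int a\,d\mu(a)\Big|^2+8b^4.$$

*Proof.* The density of $\mu*\gamma_d$ relative to $\gamma_d$ is $f_\mu(z)=\int e^{\langle a,z\rangle-|a|^2/2}d\mu(a)$. Jensen's inequality gives $f_\nu\ge e^{-b^2/2}\ge1/2$. Bounding KL by the chi-squared divergence,

$$\mathrm{KL}\le2\int(f_\mu-f_\nu)^2d\gamma_d=2\iint e^{\langle a,a'\rangle}\,d(\mu-\nu)(a)\,d(\mu-\nu)(a').$$

The constant term of the exponential integrates to zero, and the linear term gives the squared mean of $\mu$. The remainder is at most $b^4$ in absolute value, and the signed product measure has total mass at most $4$ in absolute value. ∎

**Lemma 6.** *Suppose that $|G|\le R$ and $x\sim q$, and omit the abort rule. Then*

$$\mathrm{TV}\big(\mathrm{Law}(\hat\epsilon,x),\mathrm{Law}(\epsilon,x)\big)\le2\tau,\qquad \mathbb E|\hat q/q(x)-1|\le3\tau.$$

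*Proof.* Let $\mathbb A$ be the joint law of the bridge, the chain states and the selected indices in Algorithm 1.

Let $W_t$ be a Brownian motion independent of $\epsilon$. Given its endpoint, the process $tG(\epsilon)+W_t$ is a Brownian bridge. Hence $(y_i)$ has the law of this process at the grid times. It is Markov, and the increment $\Delta_i=y_{i+1}-y_i$ has conditional density

$$\int\mathcal N(\Delta_i;hG(\epsilon),hI)\,\pi_{t_i,y_i}(d\epsilon)=\mathcal N(\Delta_i;0,hI)\,\frac{\Lambda_{t_{i+1}}(y_{i+1})}{\Lambda_{t_i}(y_i)}.\tag{10}$$

The chain at stage $i$ uses only $(\epsilon_i,y_i)$ and fresh randomness. We can therefore generate each stage under $\mathbb A$ in three parts: run the chain, draw $\Delta_i$ from (10), and select an index using the weights.

Define a comparison law $\mathbb I$ with the same initial state and the same chains. After the chain at stage $i$, choose $j$ uniformly, set $\epsilon_{i+1}=\epsilon_i^j$, and draw

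$$\Delta_i\sim\mathcal N(hG(\epsilon_{i+1}),hI).$$

Under $\mathbb I$, the pair $(\epsilon_i,y_i)$ has the law of $(\epsilon,t_iG(\epsilon)+W_{t_i})$ for every $i$. This follows by induction: Gibbs steps preserve that joint law, the index is independent, and the increment advances time by $h$. In particular, $(\epsilon_n,y_n/T)$ has exactly the law (1).

By Bayes' rule, a stage under $\mathbb I$ can also be generated in the same three parts as under $\mathbb A$. The only change is that (10) is replaced by

$$\frac1N\sum_j\mathcal N(\Delta_i;hG(\epsilon_i^j),hI)=\mathcal N(\Delta_i;0,hI)\,\bar w_i.\tag{11}$$

The ratios of (11) to (10) telescope. By (4),

$$\frac{d\mathbb I}{d\mathbb A}=\frac{\prod_i\bar w_i}{\Lambda_T(y_n)}=\frac{\hat q}{q(x)}.\tag{12}$$

Let $m_i=\int G\,d\pi_{t_i,y_i}$ and $\bar G_i=N^{-1}\sum_jG(\epsilon_i^j)$. Subtract $hm_i$ from the increment and divide by $\sqrt h$. Lemma 5, with $b=2R\sqrt h\le1$, bounds the KL divergence of (11) from (10) by

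$$2h|\bar G_i-m_i|^2+128R^4h^2.$$

Under $\mathbb I$, the chain at stage $i$ is the stationary chain of Appendix B at noise level $t_i^{-1/2}\ge\sigma$. Stage $0$ is the case $\lambda=0$. Thus (9) bounds $\mathbb E_{\mathbb I}|\bar G_i-m_i|^2$. The chain rule for KL and $nh=T\le1$ give

$$\mathrm{KL}(\mathbb I\,\|\,\mathbb A)\le\frac{74d(1+\log N)}{sN}+4d\eta^2+128R^4h\le3\tau^2.$$

By Pinsker's inequality, $\mathrm{TV}(\mathbb I,\mathbb A)\le\sqrt{3/2}\,\tau$. Taking marginals proves the first claim. The second follows from (12), because $\mathbb E_{\mathbb A}|d\mathbb I/d\mathbb A-1|=2\,\mathrm{TV}(\mathbb I,\mathbb A)$. ∎

*Proof of Theorem 3.* The projected generator is $1$-Lipschitz. It differs from $G$ with probability at most $\mathbb P(|\epsilon|>R)\le\tau$. Hence the original and projected joint laws of $(\epsilon,x)$ are within $\tau$ in total variation. Let $q_R$ be the density of $x$ in the projected model. In that model, Doob's inequality bounds the abort probability by

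$$\mathbb P\Big(\max_{t\le1}|W_t|>R\Big)\le d/R^2\le\tau.$$

*Posterior.* Change the input law to $q_R$, remove the abort rule, apply Lemma 6, and return to the original joint law. The total error is at most $\tau+\tau+2\tau+\tau=5\tau$. The laws of $(\hat\epsilon,x)$ and $(\epsilon,x)$ have the same second marginal, so their distance is the expected conditional distance in part 1. Finally, $5\tau\le\delta$.

*Density.* By Lemma 6 and Markov's inequality, for $x\sim q$,

$$\mathbb P(|\hat q/q_R-1|>\delta/3)\le9\tau/\delta+2\tau.$$

Since $\int|q_R-q|\le2\tau$, we also have $\mathbb P(|q_R/q-1|>\delta/3)\le6\tau/\delta$. Outside these two events, $|\hat q/q-1|\le\delta$. Their total probability is at most $17\tau/\delta\le\delta$.

*Gradient.* Given $x$, the summands in (6) are independent and have norm at most $\rho$. Their mean differs from $\mathbb E[\Pi_\rho z\mid x]$ by at most $2\rho$ times the conditional total variation distance. The square of that distance has expectation at most $5\tau$. Moreover,

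$$\mathbb E|z-\Pi_\rho z|^2\le\mathbb E|z|^4/\rho^2\le3d^2/\rho^2.$$

Using (2),

$$\sigma^2\,\mathbb E|\hat g_{\rm out}-g|^2\le2\Big(\frac{\rho^2}B+20\rho^2\tau\Big)+\frac{6d^2}{\rho^2}\le42\rho^2\tau+\frac\delta2\le\delta.$$

This completes the proof. ∎

## D. Proofs of the Lower Bounds

Both constructions use the features of a spherical $p$-spin model. For $p\ge2$, define

$$\chi(\epsilon)=\min\{1,2|\epsilon|/\sqrt k\},\qquad\Phi(\epsilon)=\chi(\epsilon)\,(\epsilon/|\epsilon|)^{\otimes p},\qquad\Phi(0)=0.$$

We have $\chi(\epsilon)=1$ with probability at least $1-e^{-ck}$. For independent uniform unit vectors $\omega,\omega'\in\mathbb R^k$,

$$\big\|\mathbb E\,\omega^{\otimes p}(\omega^{\otimes p})^\top\big\|_F^2=\mathbb E\langle\omega,\omega'\rangle^{2p}\le\frac{(2p-1)!!}{k^p}\le(p/k)^p.\tag{13}$$

For a set $\mathcal S$, let $w(\mathcal S)=\mathbb E\sup_{a\in\mathcal S}\langle\xi,a\rangle$ be its Gaussian width. For $\mathcal S$ in the unit ball, we use two standard facts (Vershynin, 2018, Chapters 7 and 8):

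- Dudley's inequality bounds $w(\mathcal S)$ by $C\int_0^1\sqrt{\log \mathsf N(\mathcal S,r)}\,dr$, where $\mathsf N$ is the covering number.
- Chevet's inequality gives $\mathbb E\sup_{a\in\mathcal S}|Wa|\le C(\sqrt m+w(\mathcal S))$ for a standard Gaussian matrix $W$ with $m$ rows.

**Lemma 7.** *The range of $\Phi$ has Gaussian width at most $C\sqrt{k\log p}$. If $W$ is an $m\times k^p$ standard Gaussian matrix, then with probability at least $1-2e^{-k}$,*

$$\operatorname{Lip}(W\Phi)\le C\sqrt{p\,(m/k+\log p)}.$$

*Proof.* Let $\mathcal S_0$ be the range of $\Phi$. Let $\mathcal S_1$ consist of the tensors

$$p^{-1/2}\sum_{j=1}^p\omega^{\otimes(j-1)}\otimes v\otimes\omega^{\otimes(p-j)},\qquad|\omega|=1,\quad|v|\le1,\quad v\perp\omega.$$

Both sets lie in the unit ball. Their parametrizations are $Cp^2$-Lipschitz, so their covering numbers are at most $(Cp^2/r)^{2k}$. Dudley's inequality bounds both widths by $C\sqrt{k\log p}$. Chevet's inequality and Gaussian concentration give

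$$\sup_{a\in\mathcal S_0\cup\mathcal S_1}|Wa|\le C\big(\sqrt m+\sqrt{k\log p}\big)$$

with the stated probability.

The map $\Phi$ is Lipschitz. Almost everywhere, its derivative in a unit direction has the form $b_0a_0+b_1a_1$, with $a_i\in\mathcal S_i$, $|b_0|\le2/\sqrt k$ and $|b_1|\le2\sqrt{p/k}$. The claim follows. ∎

### D.1. Proof of Theorem 4

Rescale so that $\sigma=1$. Put $k=\lfloor d/(A\log p)\rfloor$ for a large absolute constant $A$. Take $G=W\Phi$, where $W$ is standard Gaussian with $d$ rows. By Lemma 7, $G$ is $C\sqrt{p\log p}$-Lipschitz with probability $1-o(1)$. Here and below, $o(1)$ is uniform in $p$ as $d\to\infty$. Write $G_*=G(\epsilon)$, so that $x=G_*+z$.

**The true gradient recovers $G_*$.** Let $G'$ be a nearest point to $x$ in the compact set $W\mathcal S_0$. Since $|x-G'|\le|z|$, we have $|G'-G_*|^2\le2\langle z,G'-G_*\rangle$. The posterior mean given $(W,x)$ is $x+g(x)$, and it has no larger mean squared error. Hence

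$$\mathbb E|x+g(x)-G_*|^2\le2\,\mathbb E\sup_{a\in\mathcal S_0}\langle W^\top z,a\rangle\le2\sqrt d\,w(\mathcal S_0)\le d/160$$

for large $A$. It follows that

$$\mathbb P\big(|x+g(x)-G_*|>\sqrt d/4\big)\le1/10.\tag{14}$$

**The algorithm does not recover $G_*$.** Condition on $\chi(\epsilon)=1$, an event of probability $1-o(1)$. Then $\Phi_*=\Phi(\epsilon)$ is a unit vector, and $G_*\sim\gamma_d$ is independent of $\Phi_*$.

Each evaluation reveals a product $Wa$. We allow arbitrary adaptive products. By orthogonalizing and padding, we may assume that there are exactly $Q=\lfloor d^{p/12}\rfloor$ of them, with orthonormal $a_1,\dots,a_Q$. Set

$$r_j=Wa_j,\qquad\beta_j=\langle a_j,\Phi_*\rangle,\qquad\beta^2=\sum_j\beta_j^2,\qquad V=\sum_j\beta_jr_j.$$

Consider a reference experiment in which $(\Phi_*,G_*,z)$ has the same law, but every response $r_j$ is a fresh draw from $\gamma_d$. On $\{\beta<1\}$, the likelihood ratio of the true experiment to the reference experiment is

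$$\frac{\mathcal N(G_*;V,(1-\beta^2)I)}{\mathcal N(G_*;0,I)}.\tag{15}$$

To verify this, fix $\Phi_*$, $z$ and the algorithm's random seed. Each query is determined by $G_*$ and the earlier responses. By sequential Gaussian conditioning, the density of $(G_*,r_1,\dots,r_Q)$ at any point equals the Gaussian density obtained by fixing the queries at their values for that point. Factoring this density with $G_*$ last gives (15).

In the reference experiment, the queries are independent of $\Phi_*$. For large $d$ we have $p/k\le d^{-1/3}$, so (13) gives

$$\mathbb E\beta^2\le Q\,(p/k)^{p/2}\le d^{-p/12}\le d^{-4}.$$

Martingale orthogonality gives $\mathbb E|V|^2=d\,\mathbb E\beta^2\le d^{-3}$. With probability $1-o(1)$ we therefore have $\beta^2\le d^{-3}$, $|V|\le d^{-1}$ and $|G_*|^2\le2d$. On this event, (15) equals $1+o(1)$. The two experiments are thus within $o(1)$ in total variation.

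In the reference experiment, the law of $G_*$ given the algorithm's information is $\mathcal N(x/2,I/2)$. Among balls of a given radius, the one centered at $x/2$ has the largest mass under this law. Hence

$$\mathbb P\big(|x+\hat g-G_*|\ge\sqrt d/2\big)\ge\mathbb P(|z|^2\ge d/2)=1-o(1).$$

The same event has probability $1-o(1)$ in the true experiment.

Combining this with (14), with probability at least $9/10-o(1)$ the generator is $L$-Lipschitz and $|\hat g-g(x)|\ge\sqrt d/4$. Averaging over $W$ gives a generator with the claimed property. ∎

### D.2. Proof of Theorem 5

Rescale so that $L=\sqrt2$. In this proof, put $k=\lfloor d/2\rfloor$ and $m=d-k$, and write the generator's input as $(\epsilon,\epsilon^\circ)\in\mathbb R^k\times\mathbb R^m$. Let $W$ be standard Gaussian with $m$ rows, and define

$$G_W=(\epsilon,\;aW\Phi(\epsilon)),\qquad G_0=(\epsilon,\;a\epsilon^\circ),\qquad a=\frac{c}{\sqrt{p\log p}}\le1.$$

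The map $G_0$ is $L$-Lipschitz. By Lemma 7, so is $G_W$, except with probability $2e^{-k}$. Write the output as $x=(x',x'')\in\mathbb R^k\times\mathbb R^m$.

**The two sampling laws are close.** Consider all $M+1$ points, including the evaluation point, and condition on their inputs $\epsilon^i$. Except with probability $(M+1)e^{-ck}$, all $\Phi(\epsilon^i)$ are unit vectors. Let $\Gamma$ be their Gram matrix.

Across these points, each coordinate of $W\Phi(\epsilon^i)$ has law $\mathcal N(0,\Gamma)$, and the $m$ coordinates are independent. Under $G_0$, the corresponding law is $\mathcal N(0,I)$. The conditional total variation distance is at most $2\sqrt m\,\|\Gamma-I\|_F$. This is trivial if $\|\Gamma-I\|_F>1/2$, and otherwise follows from the Gaussian KL formula and Pinsker's inequality.

By (13), for large $d$ the mixture over $W$ and the law under $G_0$ are therefore within total variation distance

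$$\theta=C\sqrt d\,(M+1)\,d^{-p/5}.\tag{16}$$

Since $p\le\sqrt d$, we also have $\theta\ge2e^{-k}$.

**The two gradients differ.** Define

$$D_j=\sigma\Big(g_{k+j}(x)+\frac{x''_j}{\sigma^2+a^2}\Big),\qquad 1\le j\le m.$$

Under $G_0$, $D_j=0$. Under the mixture, (2) and Jensen's inequality give $\mathbb ED_j^4\le48$.

Fix $W$, and let $f_j(x')=\mathbb E[a(W\Phi(\epsilon))_j\mid x']$. By (2), $\mathbb E[g_{k+j}f_j]=0$. Also $\mathbb E[x''_jf_j]=\mathbb Ef_j^2$. Cauchy–Schwarz then gives $\mathbb ED_j^2\ge\mathbb Ef_j^2/(4\sigma^2)$. Averaging over $W$,

$$\mathbb ED_j^2\ge\frac{a^2}{4\sigma^2}\,\mathbb E\langle\Phi(\epsilon),\Phi(\tilde\epsilon)\rangle,$$

where $\epsilon,\tilde\epsilon$ are independent posterior draws given $x'$. They are jointly Gaussian with cross-covariance $I/(1+\sigma^2)$.

Put $U(\epsilon)=\chi(\epsilon)\epsilon/|\epsilon|$. Its degree-one Hermite component has squared norm $(\mathbb E\langle U,\epsilon\rangle)^2/k\ge1/2$ for large $k$. By Mehler's formula, every Hermite degree contributes nonnegatively to $\mathbb E\langle U(\epsilon),U(\tilde\epsilon)\rangle$, so this expectation is at least $1/(2+2\sigma^2)$. Since $p$ is even and $\chi\le1$, Jensen's inequality gives

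$$\mathbb E\langle\Phi(\epsilon),\Phi(\tilde\epsilon)\rangle\ge\mathbb E\langle U(\epsilon),U(\tilde\epsilon)\rangle^p\ge(2+2\sigma^2)^{-p}.$$

Consequently, for an absolute constant $C_1$,

$$\mathbb ED_j^2\ge(C_1\sigma)^{-4p}.\tag{17}$$

**Conclusion.** Suppose that the estimator has loss at most $\zeta d$ for every $L$-Lipschitz generator. Define $\hat D_j$ by replacing $g$ with $\hat g$. Let $[\,\cdot\,]$ denote clipping to $[-b,b]$, and write $\|D\|_*^2=m^{-1}\sum_j\mathbb ED_j^2$ under the mixture. Three bounds hold.

- The guarantee under $G_0$ and (16) give $\|[\hat D]\|_*^2\le2\zeta+b^2\theta$.
- The guarantee for the $L$-Lipschitz maps $G_W$ gives $\|[\hat D]-[D]\|_*^2\le2\zeta+4b^2\theta$.
- The fourth-moment bound gives $\|D-[D]\|_*^2\le48/b^2$.

Taking $b=\theta^{-1/4}$ and using the triangle inequality, we obtain $\|D\|_*^2\le C_2(\zeta+\sqrt\theta)$.

Now let $\zeta=(C\sigma/L)^{-4p}$ with $C$ sufficiently large. By (17), $\theta\ge(C_3\sigma)^{-8p}$. Since $\sigma\le\sqrt2\,d^{1/100}$, this is at least $d^{-p/12}$ for large $d$. Equation (16) gives

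$$M+1\ge c\,d^{\,7p/60-1/2}\ge2\,d^{\,p/10-1}.$$

Since $p\ge10$, it follows that $M\ge d^{\,p/10-1}$. ∎
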